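# Inference in Hierarchical Panel Data Models: A Projection Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feng, Gao and Peng (2021) study least squares in a three-dimensional panel with global and industry-specific factors. Their main theorem states that, when the numbers of factors are known, the factor spaces are recovered and the pooled slope is asymptotically normal at the full-sample rate, without bias. We give a short, self-contained proof under their moment, mixing and growth conditions. One identity for the projection on the estimated loadings replaces their repeated expansion of the estimated factors.

One qualification is unavoidable. Their condition on the conditional autocovariances of the factors must make the regressor–factor cross products of order $\sqrt T$, as their proof takes it to do. It does so when it is read as a term-by-term bound by constants, or when the regressors are bounded. If it only bounds the sum of the autocovariances, the normal limit can fail, and we give a counterexample.

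## 1 Introduction

Since Pesaran (2006) and Bai (2009), latent factors have been a standard description of cross-sectional dependence in panel regressions. Kapetanios, Serlenga and Shin (2021) extend Pesaran's approach to hierarchical data. Feng, Gao and Peng (2021), hereafter FGP, extend Bai's to $L$ industries, containing $\mathbb N$ industry–country pairs in total, observed over $T$ periods. Their main result, Theorem 2.1, gives a rate for each estimated factor space and a centred normal limit for the slope at rate $\sqrt{\mathbb NT}$. A proof of it meets three problems.

The first is the amount of algebra. Following Bai (2009), FGP expand the eigenvector equation of the estimated factors into nine terms and insert the result into the slope estimator. They then split the score into four further terms, each of which is to be expanded again. Some terms are dismissed by recursive expansion, and one is referred to another paper.

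The second is that $T$ may be far larger than the size of an industry. The closest alternative method is the perturbation series of Moon and Weidner (2015, 2017), designed for two dimensions of comparable size. Here a remainder bounded only by a power of the spectral norm of the errors need not be negligible.

The third is that remainders must be added over a growing number of industries. The assumptions control the errors mainly through a sum over industries, so a rate for each separate industry is not enough.

This paper makes three contributions.

1. We prove the theorem by working with the estimated loadings. One identity turns the normal equation into the required linear equation plus five remainders, without rotation matrices, recursion or series. Four remainders are bounded by second moments. The fifth takes one line if $L^3/\mathbb N\to0$, and a blocking argument covers FGP's whole range $L^2/\mathbb N\to0$.
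2. Under FGP's assumptions alone, we obtain a linear expansion with one explicit extra term. It vanishes when the regressor–factor cross products have order $\sqrt T$, which is how FGP use their factor condition.
3. We show that the normal limit is false under the weakest reading of that condition, so the extra term cannot simply be deleted.

Several ingredients are borrowed. The consistency argument is that of Moon and Weidner (2015, Theorem 4.1). The subspace bound is of the type due to Wedin (1972). The first-order term of a perturbed projection is classical; see Moon and Weidner (2017) and Xia (2021). Treating left and right singular spaces differently, through the projected noise, is an idea of Cai and Zhang (2018). The blocking step adapts the stopping argument of Hoffmann-Jørgensen (1974) and the dyadic argument of Rademacher and Menshov. We know of no other proof of FGP's theorem. Its successor, Feng, Gao, Liu and Peng (2024), treats a different model. FGP's separate result on selecting the numbers of factors is not considered here.

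Section 2 states the model and the results, and Section 3 concludes. The Appendix contains all proofs.

We write $\|A\|$ and $\|A\|_2$ for the Frobenius and spectral norms, and $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$. The projection on the column space of $A$ is $P_A$, and $M_A=I-P_A$. Also, $[L]=\{1,\dots,L\}$, $\mathbb I(\cdot)$ is an indicator, and $\vee$ and $\wedge$ denote maximum and minimum. The constant $C$ may change from line to line, but depends on neither the indices nor the sample sizes.

## 2 The Methodology

Section 2.1 introduces the estimator and its preliminary rate. Section 2.2 states the main theorem, and Section 2.3 explains why the factor condition needs care.

### 2.1 The Setup

For industry $i\in[L]$, country $j\in[N_i]$ and date $t\in[T]$, the model is

$$
y_{ijt}=x_{ijt}^\top\beta_0+\gamma_{ij}^{G\top}f_t^G+\gamma_{ij}^{S\top}f_{it}^S+\varepsilon_{ijt}. \tag{2.1}
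$$

Let $\mathbb N=\sum_iN_i$. All limits are taken as $L$, $\min_iN_i$ and $T$ diverge, with the dimension of $\beta_0$ fixed.

Stack the global and industry-specific factors in $f_{it}$, and their loadings in $\gamma_{ij}$. Their dimension $r_i\ge0$ is known and is at most a fixed number $d_{\max}$. Let $F_i$ and $\Gamma_i$ have rows $f_{it}^\top$ and $\gamma_{ij}^\top$. With the $N_i\times T$ matrices $Y_i=\{y_{ijt}\}$, $X_i(b)=\{x_{ijt}^\top b\}$ and $\mathcal E_i=\{\varepsilon_{ijt}\}$, the model becomes

$$
Y_i=X_i(\beta_0)+\Gamma_iF_i^\top+\mathcal E_i .
$$

The estimator $(\widehat\beta,\widehat{\mathcal F})$ minimises

$$
Q(\beta,\mathcal F)=\sum_{i=1}^L\|(Y_i-X_i(\beta))M_{\mathcal F_i}\|^2 \tag{2.2}
$$

over all $\beta$ and all $T\times r_i$ matrices with $\mathcal F_i^\top\mathcal F_i/T=I$.

**Assumption 1.**

1. $E\|x_{ijt}\|^4\le C$, and
$$
\max_i\frac{\|\mathcal E_i\|_2\log(\mathbb N\vee T)}{\sqrt{N_iT}}=o_P(1),\qquad \sum_i\|\mathcal E_i\|_2^2=O_P(\mathbb N\vee LT),
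$$
$$
\frac1{\mathbb NT}\sum_{i,j,t}x_{ijt}\varepsilon_{ijt}=O_P(\mathbb N^{-1/2}\vee T^{-1/2}).
$$
2. $E\|f_{it}\|^4\le C$ and $\max_i\|F_i^\top F_i/T-\Sigma_{f,i}\|=o_P(1)$, where $\lambda_{\min}(\Sigma_{f,i})\ge1/C$.
3. $E\|\gamma_{ij}\|^4\le C$ and $\max_i\|\Gamma_i^\top\Gamma_i/N_i-\Sigma_{\gamma,i}\|=o_P(1)$, where $\lambda_{\min}(\Sigma_{\gamma,i})\ge1/C$.
4. With probability approaching one, for all $b$ and all $\mathcal F_i$ with at most $d_{\max}$ columns,
$$
\sum_i\|M_{\Gamma_i}X_i(b)M_{\mathcal F_i}\|^2\ge\mathbb NT\|b\|^2/C .
$$

This is FGP's Assumption 1. Part 4 is written as the quadratic form of their identification matrix.

**Lemma 2.1.** *Under Assumption 1,* $\widehat\beta-\beta_0=O_P\big(T^{-1/2}\vee\sqrt{L/\mathbb N}\big)$.

This is also FGP's Lemma 2.1. We prove it in the Appendix.

### 2.2 On the Slope Coefficients

Define $z_{ijt}$ by $Z_i(b)=M_{\Gamma_i}X_i(b)M_{F_i}=\{z_{ijt}^\top b\}$. Let $\mathbb X=\{x_{ijt}\}$ and $K_{i,ts}=E[f_{it}^\top f_{is}\mid\mathbb X]$.

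**Assumption 2.**

1. The errors are independent of the regressors, factors and loadings. The vector of all errors at date $t$ has mean zero and is strictly stationary and $\alpha$-mixing in $t$. For some $\delta>0$, $\sum_k\alpha(k)^{\delta/(2+\delta)}\le C$ and $E|\varepsilon_{ijt}|^{4+\delta}\le C$. Moreover,
$$
\sum_{i,j,i',j'}|E[\varepsilon_{ij1}\varepsilon_{i'j'1}]|\le C\mathbb N,\qquad \sum_iS_i\le C\mathbb NT,
$$
where $S_i=\sum_{j,j',t,s}|E[\varepsilon_{ijt}\varepsilon_{ij's}]|$.
2. (a) $L^2/\mathbb N\to0$, $\mathbb N/T\to c^*\in[0,\infty)$, and
$$
\sum_{t,s}|K_{i,ts}|\le CT. \tag{2.3}
$$
(b) $(\mathbb NT)^{-1/2}\sum_{i,j,t}z_{ijt}\varepsilon_{ijt}\to_DN(0,\Omega_1)$.

This is FGP's Assumption 2. As they do, we take $\Omega_2=\operatorname{plim}(\mathbb NT)^{-1}\sum_{i,j,t}z_{ijt}z_{ijt}^\top$ to exist. It is positive definite by Assumption 1.4.

In the last step of their proof, FGP use (2.3) to treat $\sum_tx_{ijt}f_{it}^\top$ as being of order $\sqrt T$. We record its size as $\kappa\ge0$, where

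$$
\kappa^2=\max_i\frac1{N_iT}\sum_jE\Big\|\sum_tx_{ijt}f_{it}^\top\Big\|^2=\max_i\frac1{N_iT}\sum_{j,t,s}E[x_{ijt}^\top x_{ijs}K_{i,ts}]. \tag{2.4}
$$

The second expression shows that $\kappa=O(1)$ in each of the following cases.

- **(i)** Condition (2.3) holds term by term: $|K_{i,ts}|\le k_{i,ts}$ for constants with $\sum_{t,s}k_{i,ts}\le CT$.
- **(ii)** It holds row by row: $\sum_s|K_{i,ts}|\le C$ for each $t$.
- **(iii)** It holds as displayed, and the regressors are uniformly bounded.

**Theorem 2.1.** *Suppose that the $r_i$ are known and Assumption 1 is satisfied.*

*(1) For each $i$,*

$$
\|P_{\widehat{\mathcal F}_i}-P_{F_i}\|=O_P\Big(\|\widehat\beta-\beta_0\|+\frac{\|\mathcal E_i\|_2}{\sqrt{N_iT}}\Big).
$$

*(2) Under Assumption 2 as well,*

$$
\sqrt{\mathbb NT}(\widehat\beta-\beta_0)=\Omega_2^{-1}\frac1{\sqrt{\mathbb NT}}\sum_{i,j,t}z_{ijt}\varepsilon_{ijt}+O_P\Big(\frac{\kappa L}{\sqrt{\mathbb N}}\Big)+o_P(1). \tag{2.5}
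$$

*Hence, if $\kappa=O(1)$, and in particular in each of the cases (i)–(iii),*

$$
\sqrt{\mathbb NT}(\widehat\beta-\beta_0)\to_DN(0,\Omega_2^{-1}\Omega_1\Omega_2^{-1}). \tag{2.6}
$$

Part (1) and the limit (2.6) are the two conclusions of FGP's theorem. By (2.5), the weaker requirement $\kappa L/\sqrt{\mathbb N}\to0$ already gives (2.6).

### 2.3 On the Factor Condition

FGP's statement does not mention $\kappa$. If (2.3) is read merely as a bound on the random sum, it allows the regressors and factors to be large together on a few dates. The statement is then false.

**Proposition 2.1.** *There is a model with one regressor and one global factor that satisfies Assumptions 1 and 2, with (2.3) holding almost surely, for which $\sqrt{\mathbb NT}\,|\widehat\beta-\beta_0|\to_P\infty$.*

## 3 Conclusion

FGP's theorem follows from one expansion of the projection on the estimated loadings. The remainders then contain the regressors only through sums over time, which is why a large $T$ causes no difficulty. Their conditions on the errors and sample sizes suffice as stated. Their factor condition suffices when it controls the regressor–factor cross products, as in cases (i)–(iii), but not in general.

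# Appendix

Appendix A.1 fixes notation, Appendix A.2 states three lemmas, and Appendix A.3 gives the proofs.

## A.1 Notations & Outline of the Derivation

We use two textbook facts.

- Orthogonal projections of equal rank satisfy $\|P'-P\|_2=\|(I-P')P\|_2$ (Golub and Van Loan, 2013, Section 2.5).
- If $\xi$ and $\xi'$ are functions of the errors up to date $t$ and from date $t+k$ on, respectively, then for $2<s\le\infty$,
$$
|\operatorname{Cov}(\xi,\xi')|\le8\,\alpha(k)^{1-2/s}\|\xi\|_{L^s}\|\xi'\|_{L^s} \tag{A.1}
$$
(Hall and Heyde, 1980, Theorem A.5 and Corollary A.2).

Under Assumption 2.1, monotonicity of $\alpha$ gives $\alpha(k)\le Ck^{-1-2/\delta}$. By (A.1) with $s=2+\delta$, the covariance matrix of each row of $\mathcal E_i$ has bounded absolute row sums. Thus, for any $G$ with $T$ rows that is independent of the errors,

$$
E\|\mathcal E_iG\|^2\le CN_i\,E\|G\|^2. \tag{A.2}
$$

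Under Assumptions 1.1 and 2.2, $\sum_i\|\mathcal E_i\|_2^2=O_P(LT)$. We also use the conditional Markov inequality: a nonnegative variable whose conditional mean is $O_P(a)$ is itself $O_P(a)$.

Write $\widehat b=\widehat\beta-\beta_0$. We treat one regressor at a time, so $X_i$ and $Z_i$ denote $X_i(b)$ and $Z_i(b)$ at a fixed coordinate vector $b$. Let $\mathbf x_{it}$ and $\mathbf e_{it}$ be the columns of $X_i$ and $\mathcal E_i$, and let $E^*$ be expectation given the errors. For $I\subset[T]$, set

$$
p_i(I)=\frac1T\sum_{t\in I}E^*\|P_{\Gamma_i}\mathbf e_{it}\|^2,\qquad w_i(I)=\Big(\frac1{N_i^2T}E^*\Big\|\sum_{t\in I}\mathbf e_{it}\mathbf x_{it}^\top\Big\|^2\Big)^{1/2},
$$

and omit $I$ when $I=[T]$. Under Assumptions 1 and 2, both are subadditive over disjoint sets and depend only on the errors dated in $I$. Moreover,

$$
\sum_ip_i\le\frac{d_{\max}}T\sum_i\|\mathcal E_i\|_2^2=O_P(L),\qquad E\,w_i(I)^2\le\frac{C|I|}T. \tag{A.3}
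$$

Lemma A.1 contains all the matrix algebra. Lemmas A.2 and A.3 serve only to bound the last remainder, and can be skipped when $L^3/\mathbb N\to0$.

## A.2 Preliminary Lemmas

**Lemma A.1.** *Let $\Gamma$ and $F$ have full column rank $r\ge1$. Let $\sigma$ be the $r$-th singular value of $\Theta=\Gamma F^\top$, whose pseudoinverse is $\Theta^+=F(F^\top F)^{-1}(\Gamma^\top\Gamma)^{-1}\Gamma^\top$. Let $\widehat\Gamma$ and $\widehat F$ hold the $r$ leading left and right vectors in a singular value decomposition of $W=\Theta+U$. Put*

$$
u=\frac{\|U\|_2}\sigma,\qquad v=\frac{\|P_\Gamma U\|_2+\|UP_F\|_2}\sigma,\qquad D=M_\Gamma U\Theta^+.
$$

1. $\|P_{\widehat F}-P_F\|_2\le2u$.
2. *If $u\le1/2$, there is a matrix $H$ with rank at most $4r$ and $\|H\|_2\le12uv$ such that*
$$
WM_{\widehat F}=M_\Gamma UM_F-(D+D^\top)U-HW. \tag{A.4}
$$

**Lemma A.2.** *Cut $[T]$ into consecutive blocks $J$ of $h$ dates, the last possibly shorter. Let $g\ge2$ and $q\ge0$ be integers, and put $\pi=1/(2g^2)$. Consider at most $g^q$ nonnegative subadditive functions $\phi$ of intervals, with $\phi(I)$ determined by the errors dated in $I$. Suppose that, for constants $\lambda_\phi\ge0$,*

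$$
\Pr\big(\max_I\phi(I)>\lambda_\phi\big)\le\pi\quad\text{for each }\phi,\qquad \lceil T/h\rceil\alpha(h)\le\pi/2 .
$$

*Then, with probability at least $1-\pi$, every $\phi$ satisfies $\phi([T])\le2^q\big(\lambda_\phi+2\max_J\phi(J)\big)$.*

**Lemma A.3.** *Under Assumptions 1 and 2, $\sum_ip_iw_i^2=O_P(\sqrt{\mathbb N})$.*

## A.3 Proofs

**Proof of Lemma A.1:**

(1). Let $R=M_{\widehat\Gamma}W=WM_{\widehat F}$ and $\Delta=P_{\widehat\Gamma}-P_\Gamma$. Since $\Theta$ has rank $r$, the $(r+1)$-th singular value of $W$ is at most $\|U\|_2$. That is, $\|R\|_2\le\|U\|_2$. From $P_\Gamma=(W-U)\Theta^+$ we get

$$
M_{\widehat\Gamma}P_\Gamma=R\Theta^+-M_{\widehat\Gamma}U\Theta^+. \tag{A.5}
$$

Hence $\|\Delta\|_2\le2u$. The same argument for $W^\top$ proves the first claim.

(2). We have $\Theta^+=(W-U)^\top P_\Gamma(\Theta\Theta^\top)^+$ and $RW^\top=RR^\top M_{\widehat\Gamma}$. Therefore

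$$
\|R\Theta^+\|_2\le u^2\|\Delta\|_2+u\|P_\Gamma U\|_2/\sigma .
$$

Now (A.5) gives $\|\Delta\|_2\le\|\Delta\|_2/4+v$, so $\|\Delta\|_2\le2v$. It also gives

$$
\|M_{\widehat\Gamma}P_\Gamma+D\|_2=\|R\Theta^++\Delta U\Theta^+\|_2\le2u^2v+uv+2uv\le4uv .
$$

Direct multiplication shows that $\Delta=\Delta^2-M_{\widehat\Gamma}P_\Gamma-P_\Gamma M_{\widehat\Gamma}$. Thus $H=\Delta-D-D^\top$ has rank at most $4r$, and $\|H\|_2\le4uv+8uv$. Finally,

$$
R=(M_\Gamma-\Delta)W=M_\Gamma U-(D+D^\top)(\Theta+U)-HW .
$$

This is (A.4), because $D\Theta=M_\Gamma UP_F$ and $D^\top\Theta=0$. ∎

**Proof of Lemma 2.1:**

Let $\rho=T^{-1/2}\vee\sqrt{L/\mathbb N}$ and $\widetilde{\mathcal E}_i=M_{\Gamma_i}\mathcal E_iM_{\widehat{\mathcal F}_i}$. Each projection removes $r_i$ dimensions, so

$$
\sum_i\big(\|\mathcal E_i\|^2-\|\widetilde{\mathcal E}_i\|^2\big)=\sum_i\|\mathcal E_i-\widetilde{\mathcal E}_i\|^2\le2d_{\max}\sum_i\|\mathcal E_i\|_2^2=O_P(\mathbb NT\rho^2).
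$$

Assumption 1.1 and the Cauchy–Schwarz inequality then give $\sum_i\langle X_i(\widehat b),\widetilde{\mathcal E}_i\rangle=O_P(\mathbb NT\rho)\|\widehat b\|$. Compare the minimum of $Q$ with its value at the true slope and factor spaces:

$$
\sum_i\|\mathcal E_i\|^2\ge Q(\widehat\beta,\widehat{\mathcal F})\ge\sum_i\|\widetilde{\mathcal E}_i-M_{\Gamma_i}X_i(\widehat b)M_{\widehat{\mathcal F}_i}\|^2 .
$$

Expanding the square and using Assumption 1.4 yields $\|\widehat b\|^2\le O_P(\rho^2)+O_P(\rho)\|\widehat b\|$. Hence $\widehat b=O_P(\rho)$. ∎

**Proof of Theorem 2.1:**

The moment bounds and Markov's inequality show that $\Sigma_{f,i}$ and $\Sigma_{\gamma,i}$ are uniformly bounded. We may therefore work on the event, of probability approaching one, that all eigenvalues of all $F_i^\top F_i/T$ and $\Gamma_i^\top\Gamma_i/N_i$ lie in $[1/C,C]$. There the nonzero singular values of $\Theta_i=\Gamma_iF_i^\top$ have exact order $\sqrt{N_iT}$.

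Apply Lemma A.1 to

$$
W_i=Y_i-X_i(\widehat\beta)=\Theta_i+U_i,\qquad U_i=\mathcal E_i-X_i(\widehat b).
$$

By (2.2), $\widehat{\mathcal F}_i$ spans a leading right singular space of $W_i$. If $r_i=0$, part (1) is trivial and (A.4) holds with $D=H=0$.

(1). Let $a_i^2=(N_iT)^{-1}\sum_{j,t}\|x_{ijt}\|^2$, so that $Ea_i^2\le C$. Then

$$
\|P_{\widehat{\mathcal F}_i}-P_{F_i}\|\le\sqrt{2r_i}\,\|P_{\widehat{\mathcal F}_i}-P_{F_i}\|_2\le C\Big(a_i\|\widehat b\|+\frac{\|\mathcal E_i\|_2}{\sqrt{N_iT}}\Big),
$$

which is the first result.

(2). *Step 1: the normal equation.* Since $\max_ia_i=O_P(\sqrt L)$, Lemma 2.1 gives $\max_ia_i\|\widehat b\|=O_P(L/\sqrt{\mathbb N})$. Hence

$$
\bar u=\max_i\frac{\|\mathcal E_i\|_2+\|X_i(\widehat b)\|}{\sqrt{N_iT}}=o_P(1),
$$

and (A.4) holds for all $i$ with probability approaching one. Inserting it into the normal equation $\sum_i\langle X_i,W_iM_{\widehat{\mathcal F}_i}\rangle=0$ gives

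$$
\sum_i\langle Z_i,\mathcal E_i\rangle-\sum_i\langle Z_i,Z_i(\widehat b)\rangle=\sum_i\langle X_i,(D_i+D_i^\top)U_i\rangle+\sum_i\langle X_i,H_iW_i\rangle. \tag{A.6}
$$

By Lemma A.1,

$$
|\langle X_i,H_iW_i\rangle|\le\frac C{N_iT}\|U_i\|_2\big(\|P_{\Gamma_i}U_i\|_2+\|U_iP_{F_i}\|_2\big)\|(\Theta_i+U_i)X_i^\top\|. \tag{A.7}
$$

Replace $U_i$ by $\mathcal E_i$, one occurrence at a time, in $\langle X_i,(D_i+D_i^\top)U_i\rangle$ (including inside $D_i$) and on the right of (A.7). Each replacement costs at most $C\bar u\|X_i\|\|X_i(\widehat b)\|$. The total cost is $o_P(\mathbb NT)\|\widehat b\|$.

After the replacement, dropping $i$ and using $\Theta^+=\Theta^+P_\Gamma$, the first expression equals

$$
\operatorname{Tr}(M_\Gamma\mathcal E\Theta^+\cdot P_\Gamma\mathcal EX^\top)-\operatorname{Tr}(X\mathcal E^\top P_\Gamma\cdot\mathcal E\Theta^+)+\operatorname{Tr}(X\mathcal E^\top\mathcal E\Theta^+).
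$$

By the formula for $\Theta^+$, its sum over $i$ is at most $C(A_1+A_2)$ in absolute value, where

$$
A_1=\sum_i\frac{\|\mathcal E_iF_i\|\,\|\Gamma_i^\top\mathcal E_iX_i^\top\|}{N_iT},\qquad A_2=\sum_i\frac{\|X_i\mathcal E_i^\top\mathcal E_iF_i\|}{\sqrt{N_i}\,T}.
$$

Since $\|\Theta_iX_i^\top\|\le C\sqrt{N_i}\|X_iF_i\|$, the bounds (A.7), after the replacement, sum to at most $C(A_3+A_4+A_5)$, where

$$
A_3=\sum_i\frac{\|\mathcal E_i\|_2^2\|X_iF_i\|}{\sqrt{N_i}\,T},\qquad A_4=\bar u\sum_i\frac{\|\mathcal E_iF_i\|\,\|\mathcal E_iX_i^\top\|}{\sqrt{N_i}\,T},
$$

$$
A_5=\sum_i\frac{\|\mathcal E_i\|_2\|P_{\Gamma_i}\mathcal E_i\|\,\|\mathcal E_iX_i^\top\|}{N_iT}.
$$

*Step 2: the remainders.* We have

$$
E\|\mathcal E_iF_i\|^2\le CN_iT,\qquad E\|\mathcal E_iX_i^\top\|^2\le CN_i^2T,\qquad E\|\Gamma_i^\top\mathcal E_iX_i^\top\|^2\le CN_iS_i .
$$

The first two bounds are (A.2). The third follows by expanding the square and using independence and the fourth moments of the loadings and regressors. We combine these with the Cauchy–Schwarz inequality, $L^2=o(\mathbb N)$ and $\mathbb N=O(T)$.

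For $A_1$, we get $EA_1\le C\sum_i\sqrt{S_i/T}\le C\sqrt{L\mathbb N}=o(\sqrt{\mathbb NT})$.

For $A_2$, write $F_i=F_i^\circ+F_i^\bullet$, where $F_i^\bullet$ keeps the rows $t$ with $\sum_s|K_{i,ts}|>\sqrt T$ and is zero elsewhere. By (2.3) there are at most $C\sqrt T$ such rows, so the fourth moments give $E\|F_i^\bullet\|^2\le CT^{3/4}$. By (A.2), the contribution of $F_i^\bullet$ is at most

$$
\sum_i\frac{\|\mathcal E_iX_i^\top\|\,\|\mathcal E_iF_i^\bullet\|}{\sqrt{N_i}\,T}=O_P(\mathbb NT^{-1/8})=o_P(\sqrt{\mathbb NT}).
$$

Given $\mathbb X$ and the errors, the mean of $F_i^\circ F_i^{\circ\top}$ is symmetric with absolute row sums at most $\sqrt T$. Its spectral norm is therefore at most $\sqrt T$. So the contribution of $F_i^\circ$ has conditional mean at most

$$
\sum_i\frac{T^{1/4}\|\mathcal E_i\|_2\|\mathcal E_iX_i^\top\|}{\sqrt{N_i}\,T}=O_P\big(T^{-3/4}\sqrt{LT}\sqrt{\mathbb NT}\big)=o_P(\sqrt{\mathbb NT}).
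$$

For $A_3$, independence and (2.4) give $E^*A_3\le\kappa T^{-1/2}\sum_i\|\mathcal E_i\|_2^2=O_P(\kappa L\sqrt T)$.

For $A_4$, we have $A_4=\bar u\,O_P(\mathbb N)=o_P(\sqrt{\mathbb NT})$.

For $A_5$, Lemma A.3 gives

$$
E^*A_5\le\sum_i\|\mathcal E_i\|_2\sqrt{p_i}\,w_i\le O_P(\sqrt{LT})\Big(\sum_ip_iw_i^2\Big)^{1/2}=O_P(\sqrt{LT}\,\mathbb N^{1/4})=o_P(\sqrt{\mathbb NT}).
$$

If $L^3/\mathbb N\to0$, the bound $\sum_ip_iw_i^2\le\sum_ip_i\sum_iw_i^2=O_P(L^2)$ from (A.3) can replace Lemma A.3.

Stacking (A.6) over the regressors, we obtain

$$
(\Omega_2+o_P(1))\sqrt{\mathbb NT}\,\widehat b=\frac1{\sqrt{\mathbb NT}}\sum_{i,j,t}z_{ijt}\varepsilon_{ijt}+O_P\Big(\frac{\kappa L}{\sqrt{\mathbb N}}\Big)+o_P(1).
$$

Assumption 2.2 now yields (2.5) and (2.6). ∎

**Proof of Lemma A.2:**

Say that $\phi$ has $s$ *hits* if $\phi>\lambda_\phi$ on each of $s$ runs of consecutive blocks, any two of which are separated by at least one block. We claim that, in any subfamily of at most $g^k$ functions, the probability that some member has $2^k$ hits is at most $\pi$. The case $k=0$ is assumed.

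Take a subfamily of size at most $g^{k+1}$. By the union bound, some member has $2^k$ hits with probability at most $g\pi$. Let $\mathcal A_\tau$ be the event that this first happens at the end of block $\tau$. These events are disjoint, and $\mathcal A_\tau$ depends only on the first $\tau$ blocks.

If some member has $2^{k+1}$ hits, then some $\mathcal A_\tau$ occurs and some member has $2^k$ hits from block $\tau+2$ on. By the definition of $\alpha$, this has probability at most

$$
\sum_\tau\{\Pr(\mathcal A_\tau)\,g\pi+\alpha(h)\}\le(g\pi)^2+\pi/2=\pi .
$$

This proves the claim.

Suppose now that $\phi$ does not have $2^q$ hits. Starting from the left, extend a run until $\phi$ exceeds $\lambda_\phi$, skip one block, and repeat. At most $2^q$ rounds exhaust $[T]$. Each consists of a possibly empty run with $\phi\le\lambda_\phi$ and at most two further blocks. Subadditivity gives the result. ∎

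**Proof of Lemma A.3:**

Put $g=\lceil T^c\rceil$ and $m=g^3$. Below, finitely many fixed powers of $m$ are multiplied by negative powers of $T$. We choose $c=c(\delta)>0$ so small that these products tend to zero.

Cut $[T]$ into at most $m$ windows $B$ of $\lceil T/m\rceil$ dates, the last possibly shorter. Let $B^0$ be the union of $B$ and its neighbours, and let $B^-$ and $B^+$ be the dates before and after $B^0$. Since $p_i$ is additive,

$$
\sum_ip_iw_i^2\le3\sum_{i,B}p_i(B)\{w_i(B^-)^2+w_i(B^+)^2\}+3\sum_ip_i\max_Bw_i(B^0)^2. \tag{A.8}
$$

*Step 1: distant dates.* Define

$$
\widetilde p_{iB}=p_i(B)\,\mathbb I\Big(\sum_kp_k(\{t\ge\min B\})\le\sqrt{\mathbb N}\Big),\qquad\widetilde w_{iB}=w_i(B^-)^2\wedge m\sqrt{\mathbb N}.
$$

By (A.3), $\sum_ip_i=O_P(L)$ and $\sum_{i,B}w_i(B^-)^2=O_P(mL)$. So, with probability approaching one, no truncation is active. Also $\sum_{i,B}\widetilde p_{iB}\le\sqrt{\mathbb N}$ always, and $E\widetilde w_{iB}\le C$. A full window separates the dates on which $\widetilde p_{iB}$ and $\widetilde w_{iB}$ depend. Thus (A.1) with $s=\infty$ gives

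$$
E\sum_{i,B}\widetilde p_{iB}\widetilde w_{iB}\le C\sqrt{\mathbb N}+CLm^2\mathbb N(m/T)^{1+2/\delta}=O(\sqrt{\mathbb N}).
$$

Reversing time gives the same bound for $B^+$.

*Step 2: nearby dates.* Take blocks $J$ of length $h=\lceil mT^{\delta/(2+2\delta)}\rceil$, so that $\lceil T/h\rceil\alpha(h)\le Cm^{-2}$. Put

$$
\omega_i^2=\max_J\frac h{N_iT}\sum_{t\in J}\|\mathbf e_{it}\|^2 .
$$

If $I$ lies within one block, then $p_i(I)\le N_i\omega_i^2/h$, and the triangle and Cauchy–Schwarz inequalities give $w_i(I)\le C\omega_i$. By Jensen's inequality,

$$
E\,\omega_i^{4+\delta}\le C\frac Th\Big(\frac{h^2}T\Big)^{2+\delta/2}\le Cm^{3+\delta}T^{-1/(1+\delta)}. \tag{A.9}
$$

Every interval in $B^0$ is a disjoint union of at most $C\log T$ dyadic intervals. Summing (A.3) over the dyadic intervals in $B^0$ therefore gives

$$
E\max_Iw_i(I\cap B^0)^2\le C(\log T)^2/m .
$$

Also $\Pr(p_i>mEp_i)\le1/m$. Hence, for large $T$, Lemma A.2 applies to the functions $w_i(\cdot\cap B^0)$ with threshold $1$ and $p_i(\cdot)$ with threshold $mEp_i$. There are at most $L(m+1)\le T$ of them, so $q=\lceil1/c\rceil$ suffices. With probability approaching one, for all $i$,

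$$
\max_Bw_i(B^0)\le C(1+\omega_i),\qquad p_i\le C(mEp_i+N_i\omega_i^2/h).
$$

Separating the cases $\omega_i\le1$ and $\omega_i>1$, we bound the last sum in (A.8) by

$$
C\sum_ip_i+C\sum_i(mEp_i+N_i/h)\,\omega_i^{4+\delta}. \tag{A.10}
$$

It remains to bound $\sum_iEp_i$. The variable $\sum_ip_i$ is the time average of $\sum_i\mathbf e_{it}^\top E[P_{\Gamma_i}]\mathbf e_{it}$, whose $L^{2+\delta/2}$ norm is at most $C\mathbb N$. By (A.1),

$$
\operatorname{Var}\Big(\sum_ip_i\Big)\le\frac{C\mathbb N^2}T\sum_{k=1}^Tk^{-(2+\delta)/(4+\delta)}\le C\mathbb NT^{2/(4+\delta)}.
$$

Together with (A.3), Chebyshev's inequality gives $\sum_iEp_i=O(\sqrt{\mathbb N}\,T^{1/(4+\delta)})$. Furthermore, $\mathbb N/h\le C\sqrt{\mathbb N}\,T^{1/(2+2\delta)}$. Both exponents of $T$ are smaller than $1/(1+\delta)$. By (A.9), the second sum in (A.10) therefore has mean $O(\sqrt{\mathbb N})$. The first is $O_P(L)$, which completes the proof. ∎

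**Proof of Proposition 2.1:**

Let $L$ be even, $N_i=N=L^2$, $T=L^{36}$ and $\gamma_{ij}=1$. For each $k\ge0$, choose $2^k$ dates uniformly from $[8^k,8^{k+1})$ and put $\zeta_t=2^{k/2}$ on them. Put $\zeta_t=0$ on all other dates, and let $\zeta=(\zeta_1,\dots,\zeta_T)^\top$. Then $E\zeta_t^4=1/7$ and, surely,

$$
\sum_{t\le T}\zeta_t\le C\sqrt T,\qquad T^{2/3}/C\le\|\zeta\|^2\le CT^{2/3}.
$$

Set $x_{ijt}=\zeta_t+\nu_{ijt}$ and $f_t=\zeta_t+\eta_t$, with standard normal $\nu_{ijt}$ and $\eta_t$. Let $\varepsilon_{ijt}$ be centred normal, with variance $1$ for odd $j$ and $2$ for even $j$. All the normal variables are independent of each other and of $\{\zeta_t\}$. Write $V_i=\{\nu_{ijt}\}$, $\Sigma=\operatorname{diag}(1,2,\dots,1,2)$, and $\iota$ for the $N$-vector of ones.

*Step 1: the assumptions hold.* We have $K_{i,ts}=\mathbb I(t=s)+E[\zeta_t\zeta_s\mid\mathbb X]\ge0$, so (2.3) holds. Second moments give $F^\top F/T\to_P1$ and

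$$
\sum_i\big(\|\mathcal E_i\mathcal E_i^\top/T-\Sigma\|+\|V_iV_i^\top/T-I\|\big)=O_P(\mathbb N/\sqrt T)=o_P(1).
$$

Thus $\max_i(\|\mathcal E_i\|_2+\|V_i\|_2)=O_P(\sqrt T)$, which gives the spectral norm conditions. Since $M_\iota X_i=M_\iota V_i$, we also have, uniformly in the $\mathcal F_i$,

$$
\sum_i\|M_\iota X_iM_{\mathcal F_i}-V_i\|^2=O_P(LT)=o_P(\mathbb NT).
$$

This gives Assumption 1.4 and $\Omega_2=1$. Given the regressors and the factor, the sum in Assumption 2.2(b) is centred normal with variance tending to $3/2$ in probability. The remaining conditions follow directly from independence and the moment bounds.

*Step 2: the limit fails.* Work on the event $|\widehat b|\le T^{-1/2}$. With $W_i=\iota F^\top+\mathcal E_i-\widehat bX_i$, second moments give

$$
W_iX_i^\top=\|\zeta\|^2\iota\iota^\top+G_i,\qquad W_iW_i^\top=\|F\|^2\iota\iota^\top+T\Sigma+G_i',
$$

where $\sum_i(\|G_i\|+\|G_i'\|)=O_P(\mathbb N\sqrt T)$.

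Let $\widehat\Gamma_i$ be the leading eigenvector of $\widehat\Sigma_i=W_iW_i^\top/T$, so that $M_{\widehat\Gamma_i}\widehat\Sigma_iP_{\widehat\Gamma_i}=0$. Note that $\|M_\iota\Sigma P_\iota\|_2=1/2$. Outside an event of vanishing probability, $\|\widehat\Sigma_i\|_2\le2N$ for all $i$, and

$$
1/4\le\|M_\iota\widehat\Sigma_iP_\iota-M_{\widehat\Gamma_i}\widehat\Sigma_iP_{\widehat\Gamma_i}\|_2\le4N\|P_{\widehat\Gamma_i}-P_\iota\|_2 .
$$

Hence $\iota^\top M_{\widehat\Gamma_i}\iota=N\|P_{\widehat\Gamma_i}-P_\iota\|_2^2\ge1/(256N)$. The normal equation then requires

$$
0=\sum_i\operatorname{Tr}(M_{\widehat\Gamma_i}W_iX_i^\top)\ge\frac{L\|\zeta\|^2}{256N}-\sqrt N\sum_i\|G_i\|\ge\frac{L^{23}}C-O_P(L^{22}).
$$

This has vanishing probability. Therefore $\Pr(|\widehat b|\le T^{-1/2})\to0$, and $\sqrt{\mathbb NT}\,|\widehat b|>\sqrt{\mathbb N}$ with probability approaching one. ∎
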